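# Random Majority Opinion Diffusion on Random Graphs: Tight Worst-Case Bounds on Stabilization Time and Periodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Each node of an $n$-node graph is blue or white, and in every round all nodes adopt the majority color of their neighbors. A tied node keeps its color in the Majority Model (MM) and tosses a fair coin in the Random Majority Model (RMM). Zehmakan (AAMAS 2023) asked whether these processes stabilize quickly, perhaps in logarithmic time, on random graphs and expanders.

For worst-case initial colorings the answer is negative, and for RMM we find the exact order of the exponent. If $np(1-p)\ge \ln^5 n$, then with high probability the worst-case stabilization time and periodicity of RMM on $G(n,p)$ are both
$$2^{\Theta\left(\sqrt{n(1-p)/p}\right)}.$$
In particular, both are $2^{\Theta(\sqrt n)}$ on almost every graph. The upper bounds come from a spectral estimate valid for all graphs. For a $d$-regular graph whose nontrivial eigenvalues are at most $\lambda$ in absolute value, it gives $n^{O(1)}2^{O(\lambda n/d)}$.

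In the same range of $p$, with high probability MM needs $\Omega(\sqrt{n(1-p)/p})$ rounds in the worst case, and both models have $2^{\Theta(n)}$ stable colorings.

## 1 Introduction

Majority dynamics is a basic model of opinion formation in a network. When tied nodes keep their color, it reaches a cycle of length at most two within $O(n^2)$ rounds [13, 20]. Zehmakan [23] showed that both conclusions fail when ties are broken at random. He constructed graphs on which the stabilization time, or the number of colorings visited forever, is exponential.

Those graphs are built from stars, paths and small cliques, and one might expect the phenomenon to vanish in well-connected networks. Accordingly, [23] raises three questions.

1. Is the stabilization time small, perhaps logarithmic, on random graphs and on graphs of high conductance?
2. Which graphs admit polynomial bounds for RMM?
3. How does conductance affect the number of stable colorings?

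We show that in the worst case superpolynomial behavior occurs on almost every graph. Expansion does help: it scales the exponent by the relative spectral parameter $\lambda/d$. Random graphs show that this gain cannot be improved in general.

**Roadmap.** We first give definitions, our contributions and related work. Section 2 proves the upper bounds. Section 3 finds many robust period-two configurations in a random graph, and Section 4 uses them to prove the lower bounds. One Gaussian computation is deferred to the appendix.

### 1.1 Preliminaries

**Models.** Let $G$ be a graph with node set $V$, $|V|=n$, and adjacency matrix $A$. A *coloring* is a vector $x\in\{\pm1\}^V$, where $+1$ is blue and $-1$ is white. RMM moves from $x$ to a uniformly random element of
$$S(x):=\{y\in\{\pm1\}^V: y_v(Ax)_v\ge0\text{ for all }v\}.$$
MM moves to the element of $S(x)$ that agrees with $x$ wherever $(Ax)_v=0$. A coloring is *stable* if it moves to itself with probability one. A vector is *balanced* if its entries sum to zero.

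**Stabilization Time and Periodicity.** An *absorbing component* is a closed communicating class of the process. Colorings outside these classes are *transient*. The *stabilization time* on $G$ is the maximum, over initial colorings, of the expected time to enter an absorbing component. The *periodicity* on $G$ is the largest size of such a component.

**Random Graphs.** In $G(n,p)$, each edge is present independently with probability $p=p(n)$. We set
$$s:=\sqrt{np(1-p)},\qquad k:=s/p=\sqrt{n(1-p)/p}.$$
Note that $s\le k\le n/s$. With high probability (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

**Tools.** We use the following facts.

- **(T1)** [10] Let $f$ depend on at most $n$ independent Bernoulli($p$) variables, each of which changes $f$ by at most one. Then $\mathbb P[|f-\mathbb Ef|\ge ts]\le2e^{-t^2/3}$ for $0\le t\le s$.
- **(T2)** (Lindeberg replacement [7]) Let $X,Y$ each have independent coordinates, with matching first and second moments. If $|\partial_i^3f|\le L$ for all $i$, then $|\mathbb Ef(X)-\mathbb Ef(Y)|\le L\sum_i(\mathbb E|X_i|^3+\mathbb E|Y_i|^3)$.
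- **(T3)** (Sudakov [5]) If $M$ centered jointly Gaussian variables have pairwise $L^2$-distances at least $a$, their expected maximum is $\Omega(a\sqrt{\ln M})$.
- **(T4)** [3] If $s^2\ge\ln n$, then w.h.p. $G(n,p)$ satisfies $\|A-p\mathbf1\mathbf1^T\|=O(s)$.
- **(T5)** (Brascamp–Lieb [6]) A Gaussian vector with identity covariance and any mean, conditioned on a convex set, has variance at most one in every direction.

We also use the local limit theorem for binomials, Gaussian concentration, and the inequalities of Bernstein, Efron–Stein, Paley–Zygmund and Pinsker.

### 1.2 Our Contribution

**Contribution 1: A Spectral Upper Bound.** If $\|A-p\mathbf1\mathbf1^T\|\le\lambda$, then RMM has stabilization time $O(n^52^{8\lambda/p})$ and periodicity $O(2^{2\lambda/p})$ (Theorem 3). For a $d$-regular expander, take $p=d/n$.

**Contribution 2: Tight Bounds for Random Graphs.** If $s^2\ge\ln^5n$, then w.h.p. both quantities are $2^{\Theta(k)}$ on $G(n,p)$, and the stabilization time of MM is $\Omega(k)$ (Theorem 10). For average degree $d$ between $2\ln^5n$ and $n/2$, the RMM bounds read $2^{\Theta(n/\sqrt d)}$. The slow initial colorings depend on the graph.

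**Contribution 3: Stable Colorings.** In the same range, w.h.p. $G(n,p)$ has exponentially many bisections in which every node has $\Omega(s)$ more neighbors on its own side than on the other (Corollary 9). This also proves, in that range, the conjecture of Anastos, Cooley, Kang and Kwan that internal bisections exist [2, Conjecture 1.2].

**Contribution 4: Proof Techniques.** We find exponentially many period-two configurations on most of the graph that the remaining $\Theta(k)$ nodes cannot disturb. Choosing among these configurations lets us prescribe exact thresholds for many of the remaining nodes. We use those thresholds to build a trap.

### 1.3 Related Work

**Majority Dynamics on Expanders and Random Graphs.** On good expanders, a sufficient initial bias leads to consensus [18], and does so in logarithmic time [22]. From a uniformly random coloring, sufficiently dense random graphs reach consensus in boundedly many rounds; see [4, 12] and the references there. These results do not cover worst-case colorings. The entropic mechanism of our trap resembles the construction in [23] and the blinker states studied nonrigorously on the cubic lattice in [19].

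**Friendly Bisections.** Addario-Berry et al. [1] computed the exponential order of the expected number of local optima in the Sherrington–Kirkpatrick model. Dandi, Gamarnik and Zdeborová [8] obtained bisections with margin of order $s$ at all but a small fraction of the nodes. Minzer, Sah and Sawhney [17] obtained them without exceptions for $p=1/2$. Both works identify the optimal margin and rely on numerical verification. We need only some positive margin, and prove the required inequality by hand.

**Methods.** Our passage from Gaussian matrices to graphs follows [8], which builds on [9] and on the concentration argument of Frieze [11]. Adding one constraint at a time to a large family of solutions is familiar from Talagrand's treatment of the perceptron [21]. The upper bound uses canonical paths [15] and the energy function of Goles and Olivos [13]; see [16] for background on Markov chains.

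## 2 Stabilization Time and Periodicity in General Graphs

The *energy* of a coloring is $\mathcal E(x):=\|Ax\|_1$. For $y\in S(x)$ we have
$$\mathcal E(y)\ge x^TAy=\mathcal E(x),$$
with equality exactly when $x\in S(y)$. Thus every step that does not increase the energy can be reversed. It follows that $x$ is transient if and only if a coloring of larger energy is reachable from it.

Let $H$ be the largest number of distinct values of $\sum_vx_v$ among colorings with a common energy. We bound the process in terms of $H$.

A *pair* $\zeta=(x,y)$ has $2n$ coordinates and *weight* $x^TAy$. The *field* of the coordinate $x_v$ is $(Ay)_v$, and that of $y_v$ is $(Ax)_v$. Fields are nondecreasing functions of $\zeta$. A coordinate is *tied* if its field is zero, and flipping it then preserves the weight. RMM amounts to alternately resampling $y$ from $S(x)$ and $x$ from $S(y)$.

Call $\zeta$ an *equilibrium* if $y\in S(x)$ and $x\in S(y)$. Its weight then equals both $\mathcal E(x)$ and $\mathcal E(y)$. Fix a value $\mathcal E_0$, and let $\Omega$ be the set of equilibria of weight $\mathcal E_0$ whose colorings are transient.

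**Lemma 1.** *From every $\zeta\in\Omega$ one can leave $\Omega$ by fewer than $2H$ successive flips of tied coordinates, either all from white to blue or all from blue to white. Moreover, every absorbing component has at most $2^H$ colorings.*

*Proof.* A monotone sequence of flips through equilibria of equal weight changes each of $x$ and $y$ at most $H-1$ times, by the definition of $H$.

Starting from $\zeta$, flip tied white coordinates one at a time. If we never leave $\Omega$, we reach a pair $\zeta^+$ whose white coordinates all have negative field. Do the same from $\zeta$ with blue coordinates. If again we never leave $\Omega$, we reach a pair $\zeta^-$ whose blue coordinates all have positive field. By monotonicity, RMM started at $\zeta$ stays in the interval $[\zeta^-,\zeta^+]$.

The two sequences together lead from $\zeta^-$ to $\zeta^+$ by upward flips at field zero. Every pair in the interval is obtained from $\zeta^-$ by a subsequence of these flips, each now made at a nonpositive field. Its weight is therefore at most $\mathcal E_0$. So the energy can never increase, contradicting transience.

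Now start from an equilibrium in an absorbing component. Flipping a tied coordinate always gives another equilibrium in that component, so $\zeta^+$ and $\zeta^-$ exist. In the resulting interval, each of $x$ and $y$ takes at most $2^{H-1}$ values. ∎

We work in the Euclidean space of functions on pairs. Let $\Pi_1$ average a function over each cube $S(y)\times\{y\}$ and set it to zero outside these cubes. Define $\Pi_2$ likewise for the cubes $\{x\}\times S(x)$. Both are orthogonal projections. Put
$$\mathcal D(f):=\|f-\Pi_1f\|^2+\|f-\Pi_2f\|^2.$$

**Lemma 2.** *If $f$ is supported on $\Omega$, then $\|f\|^2\le K\mathcal D(f)$, where $K=O(n^22^{4H})$.*

*Proof.* Call $\zeta\in\Omega$ *wide* if one of its two cubes has dimension at least $H$, and *narrow* otherwise.

In a cube of dimension at least $H$, varying $H$ coordinates produces $H+1$ different sums. Hence at least a $2^{-H}$ fraction of the cube lies outside $\Omega$. By Cauchy–Schwarz, averaging over the cube removes at least a $2^{-H}$ fraction of the squared norm of $f$ on it. Therefore
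$$\sum_{\zeta\text{ wide}}f(\zeta)^2\le2^H\mathcal D(f).$$

For each narrow $\zeta$, fix a path as in Lemma 1, stopped when it leaves $\Omega$. We claim that fewer than $2^{4H}$ upward paths pass through any given pair $\zeta'$.

To see this, we encode $\zeta$ by a binary string. Starting from $\zeta'$, repeatedly select the first unmarked blue coordinate with nonpositive field. If it is white in $\zeta$, flip it and write 1. Otherwise, mark it and write 0. Stop when nothing can be selected.

The current pair always dominates $\zeta$. If they differ, consider the differing coordinate that the path flipped last. By monotonicity its current field is nonpositive, so it can be selected. Thus the procedure ends at $\zeta$, and the string together with $\zeta'$ determines $\zeta$.

The string has fewer than $2H$ ones. A marked coordinate is blue and has nonpositive field in the equilibrium $\zeta$, so it is tied there. Since $\zeta$ is narrow, the string has fewer than $2H$ zeros. This proves the claim, and the same bound holds for downward paths.

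By Cauchy–Schwarz, $f(\zeta)^2$ is at most $2H$ times the sum of the squared increments of $f$ along the path of $\zeta$. Every step of a path is an edge of one of the cubes. The Laplacian of a cube has norm at most $2n$, so the squared increments over all cube edges sum to at most $2n\mathcal D(f)$. Consequently
$$\sum_{\zeta\text{ narrow}}f(\zeta)^2\le2H\cdot2^{4H+1}\cdot2n\,\mathcal D(f).$$
Since $H\le n+1$, the lemma follows. ∎

**Theorem 3.** *Let $G$ be any graph, and suppose $\|A-p\mathbf1\mathbf1^T\|\le\lambda$ for some $p>0$. Then RMM on $G$ has stabilization time $O(n^52^{8\lambda/p})$ and periodicity at most $4\cdot2^{2\lambda/p}$.*

*Proof.* Every coloring satisfies $\big|\mathcal E(x)-pn|\sum_vx_v|\big|\le\lambda n$. The energy thus confines $|\sum_vx_v|$ to an interval of length $2\lambda/p$. This sum has fixed parity, so $H\le2\lambda/p+2$. Lemma 1 gives the periodicity bound.

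Let $T_i:=\mathbf 1_\Omega\Pi_i$, acting on functions supported on $\Omega$. Given such a function $f$, set
$$g=T_2f,\qquad a=\|f-\Pi_2f\|,\qquad b=\|g-\Pi_1g\|.$$
Then $\|T_1T_2f\|^2\le\|f\|^2-a^2-b^2$. Also $\|f-g\|\le a$, so $\|f-\Pi_1f\|\le a+b$ and $\mathcal D(f)\le3(a^2+b^2)$. Lemma 2 yields $\|T_1T_2\|^2\le1-1/(3K)$, and likewise for $T_2T_1$.

The operators $T_i$ are the two resampling steps, killed on leaving $\Omega$. Since $|\Omega|\le4^n$, the probability of staying in $\Omega$ for $2t$ rounds is at most $2^n(1-1/(3K))^{t/2}$. Hence, from any transient coloring, the energy increases within $O(nK)$ rounds in expectation. The energy is an integer between $0$ and $n^2$, so the stabilization time is $O(n^3K)$. ∎

## 3 Robust Configurations in Random Graphs

Throughout this section $G=G(n,p)$ and $s^2\ge\frac12\ln^5n$.

A *frame* is a pair $(z,w)$ of balanced vectors with entries in $\{0,\pm1\}$ whose supports partition the node set. It defines the colorings $x=z+w$ and $y=z-w$. The *margin* of a node $v$ is
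$$\min\{y_v(Ax)_v,\;x_v(Ay)_v\}=\begin{cases}z_v(Az)_v-|(Aw)_v|&\text{if }z_v\ne0,\\-w_v(Aw)_v-|(Az)_v|&\text{if }w_v\ne0.\end{cases}$$
If all margins are positive, both models alternate between $x$ and $y$. Margins with respect to any other symmetric matrix are defined in the same way.

**Theorem 4.** *There are absolute constants $\gamma_0,\delta_0>0$ such that the following holds w.h.p. for even $n$ and $s^2\ge\frac12\ln^5n$. For some $w$ with $\delta_0n\le|\operatorname{supp}w|\le n/4$, there are at least $e^{n/30}$ frames $(z,w)$ in which every node has margin at least $\gamma_0s$. There are also at least $e^{n/30}$ such frames with $w=0$.*

We first allow a small fraction of exceptional nodes and then eliminate them.

### 3.1 Frames with Few Exceptions

A *GOE matrix of order $N$* is a symmetric matrix with independent centered Gaussian entries on and above the diagonal. The variance is $1/N$ off the diagonal and $2/N$ on it. Fix $h:=10^{-5}$. The next lemma is proved in the appendix.

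**Lemma 5.** *Fix $\tau\in(0,1]$. Let $J$ be a GOE matrix of even order $N$. Let $g_1,\dots,g_m$ be $\mathcal N(0,I/N)$ vectors, independent of each other and of $J$, where $0\le m\le h\tau N$. With probability at least $e^{-o(N)}$, at least $e^{N/10}$ balanced vectors $z\in\{\pm1\}^N$ satisfy*
$$z_v(Jz)_v\ge h\ \text{ for all }v,\qquad|\langle g_j,z\rangle|\le\tau\ \text{ for all }j.$$

Call an induced subgraph of $G$ *$(\gamma,a,\ell,m)$-good* if it has at least $e^\ell$ frames $(z,w)$ with a common $w$ such that:

- $a\le|\operatorname{supp}w|\le n/4$;
- in each frame, at most $m$ nodes have margin below $\gamma s$.

We call these nodes *exceptional* and the family of frames a *witness*.

**Lemma 6.** *Let $\delta>0$ be a sufficiently small constant, and put $\eta:=2e^{-h^2/(32\delta)}$. For even $n$, w.h.p. $G$ is $(h\sqrt\delta/8,\ \delta n/2,\ n/20,\ \eta n)$-good.*

*Proof.* Split $V$ into $V_1,V_2$ of even sizes $N_1,N_2$ with $\delta\le N_2/N_1\le2\delta$. Let $J$ be a GOE matrix on $V$, rescaled to have off-diagonal variance $1/N_1$. Put $\tau=h\sqrt\delta/2$. For small $\delta$ we have $N_2\le h\tau N_1$.

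We apply Lemma 5 twice, to independent parts of $J$. First use the block on $V_1$, with the rows of the $V_2\times V_1$ block as the vectors $g_j$. Then use the negated and rescaled block on $V_2$, with $m=0$. With probability $e^{-o(n)}$, we get $e^{N_1/10}$ balanced vectors $z$ supported on $V_1$ and one balanced $w$ supported on $V_2$ such that
$$z_v(Jz)_v\ge h\ \text{ on }V_1,\qquad -w_v(Jw)_v\ge2\tau\ \text{ and }\ |(Jz)_v|\le\tau\ \text{ on }V_2.$$

Choose $w$ as a function of the block on $V_2$. The variables $(Jw)_v$, $v\in V_1$, are then independent centered Gaussians of variance at most $2\delta$. Each exceeds $h/2$ in absolute value with probability at most $\eta^2/2$. Except with probability $e^{-\Omega(n)}$, at most $\eta^2n$ of them do so. All other nodes have margin at least $\tau$ with respect to $J$.

Take a smooth function $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\tau/2]$ and 0 on $[\tau,\infty)$. Summing over frames with supports $V_1,V_2$, define
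$$\Psi(J):=\ln\sum_{(z,w)}\exp\Big(-\frac1\eta\sum_v\big[\psi(y_v(Jx)_v)+\psi(x_v(Jy)_v)\big]\Big).$$
We have shown that $\Psi(J)\ge N_1/10-2\eta n$ with probability $e^{-o(n)}$. Since $|\Psi(J)-\Psi(J')|=O(n\|J-J'\|_F)$, the function $\Psi$ is $O(\sqrt n)$-Lipschitz in the standardized entries. Gaussian concentration then gives $\mathbb E\Psi(J)\ge N_1/10-2\eta n-o(n)$.

Now let $\tilde A=(A-p\mathbf1\mathbf1^T)/\sqrt{N_1p(1-p)}$. The first three derivatives of $\Psi$ in any one entry are $O(1)$. Replacing the diagonal of $J$ by that of $\tilde A$ therefore changes $\mathbb E\Psi$ by $O(n/s)$. By (T2), so does replacing the other entries. Each edge changes $\Psi(\tilde A)$ by $O(1/s)$, so Efron–Stein gives variance $O(n)$. Hence w.h.p.
$$\Psi(\tilde A)\ge N_1/10-2\eta n-o(n).$$

Frames with more than $\eta n$ nodes of $\tilde A$-margin below $\tau/2$ contribute at most $2^ne^{-n}<1$ to the sum. Every other frame contributes at most one, and there are at most $2^{N_2}$ choices of $w$. For small $\delta$, some $w$ thus occurs in at least $e^{n/20}$ of these other frames. Finally, $x$ and $y$ are balanced, so an $\tilde A$-margin of $\tau/2$ gives an $A$-margin of at least $\tau s/4$. ∎

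### 3.2 Adding One Node

A large family of frames lets us control what a newly exposed node sees.

**Lemma 7.** *There are absolute constants $c_1,M_0>0$ with the following property for large $n$. Let $F$ consist of at least $e^{n/50}$ balanced vectors in $\{0,\pm1\}^n$ with a common support. Let $\xi$ have independent Bernoulli($p$) entries.*

*(a) Let $M$ be an integer with $M_0\le M\le e^s$. With probability at least $1-M^{-c_1}$, at least $|F|/(2M)$ vectors $z\in F$ satisfy $\langle\xi,z\rangle\ge c_1s\sqrt{\ln M}$. The same holds for $-\langle\xi,z\rangle$.*

*(b) Suppose the support has size at least $n/2$, and let $a$ be an integer with $|a|\le2s$. With probability at least $c_1$, at least $c_1|F|/s$ vectors $z\in F$ satisfy $\langle\xi,z\rangle=a$.*

*Proof.* Call two vectors *far* if, on the support, they agree in at least $n/1000$ places and disagree in at least $n/1000$ places. A Hamming ball of radius $n/1000$ has at most $e^{0.008n}$ points. So all but an $e^{-n/100}$ fraction of the ordered pairs in $F$ are far.

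(a) Fix pairwise far vectors $z_1,\dots,z_M\in F$. As they are balanced,
$$Y:=\max_j\langle\xi,z_j\rangle/s=\max_j\langle\xi-p\mathbf1,z_j\rangle/s.$$
If $(\xi-p\mathbf1)/s$ is replaced by an $\mathcal N(0,I/n)$ vector, the expectation is $\Omega(\sqrt{\ln M})$ by (T3).

To compare the two, approximate the maximum by $b^{-1}\ln\sum_j\exp(b\,\cdot)$ and apply (T2). The expectations differ by $O((\ln M)/b+b^2/s)$. For $b=(s\ln M)^{1/3}$ this is $o(\sqrt{\ln M})$. By (T1), there is an absolute $c>0$ such that $Y\ge c\sqrt{\ln M}$ except with probability $2M^{-c}$.

Now sample $z_1,\dots,z_M$ independently and uniformly from $F$. Suppose that $\xi$ leaves fewer than $|F|/(2M)$ vectors with $\langle\xi,z\rangle\ge cs\sqrt{\ln M}$. Then, with probability at least $1/4$, the sample is pairwise far and misses all of them. Such $\xi$ therefore have probability at most $8M^{-c}$. The last assertion follows by considering $-F$.

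(b) Each $\langle\xi,z\rangle$ is a difference of two independent, identically distributed binomials of variance $\Theta(s^2)$. It equals $a$ with probability $\Theta(1/s)$.

For a far pair $z,z'$, the two equations $\langle\xi,z\rangle=\langle\xi,z'\rangle=a$ determine the partial sums over the agreement set and the disagreement set. These sums are independent, and each takes any given value with probability $O(1/s)$. The fraction of solutions in $F$ thus has mean $\Theta(1/s)$ and second moment $O(1/s^2)$. Apply Paley–Zygmund. ∎

### 3.3 Removing the Exceptions

For $1\le m\le n/4$, put
$$L_m:=\ln(n/m),\qquad\Delta_m:=C\Big(\sqrt{mL_m/n}+L_m/s\Big),$$
where $C$ is a sufficiently large absolute constant. Note that $\sum_m e^{-mL_m}=o(1)$.

**Lemma 8.** *W.h.p. the following holds for every $1\le m\le n/4$. If $u\in\{0,\pm1\}^V$ is balanced and has $2m$ nonzero entries, then fewer than $m/8$ nodes satisfy $|(Au)_v|>\Delta_ms$.*

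*Proof.* Otherwise, some $t\in\{0,\pm1\}^V$ with $\lceil m/8\rceil$ nonzero entries satisfies $t^TAu>m\Delta_ms/8$. For fixed $t$ and $u$, this is a sum of independent terms bounded by 2. Its mean is $-p\langle t,u\rangle\le m$, and its variance is at most $8m^2s^2/n$. There are $e^{O(mL_m)}$ choices of $(t,u)$. For large $C$, Bernstein's inequality bounds the total probability for each $m$ by $e^{-mL_m}$. ∎

*Proof of Theorem 4.* We halve the number of exceptions repeatedly.

**Claim.** *There is an absolute constant $K$ with the following property. Fix an integer $1\le m\le n/4$ and parameters $\gamma\le1$, $a$, $\ell$ with $\ell-KmL_m\ge n/50$. Outside an event of probability $e^{-mL_m}$, if $G$ satisfies the conclusion of Lemma 8 and is $(\gamma,a,\ell,m)$-good, then it is*
$$(\gamma-2\Delta_m,\ a-2m,\ \ell-KmL_m,\ \lfloor m/2\rfloor)\text{-good}.$$

*Deleting the exceptions.* For each frame in a witness, enclose its exceptional nodes in a set $B$ of size $2m$ on which both $z$ and $w$ are balanced. There are at most $e^{K_1mL_m}$ choices of $(B,z|_B)$, for an absolute $K_1$. Keep the frames with the most common choice and delete $B$. Lemma 8, applied to the restrictions of $x$ and $y$ to $B$, shows that
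$$G-B\ \text{ is }\ (\gamma-\Delta_m,\ a-2m,\ \ell-K_1mL_m,\ m/4)\text{-good}.\tag{1}$$

*Restoring the deleted nodes.* The set just found depends on $G$, so we take a union bound over all sets. Fix any $B$ of size $2m$ and a balanced sign vector $u$ with support $B$. Expose $G-B$. If (1) holds, select a witness by a rule that depends only on $G-B$. Let $w$ be its common vector and $F$ its set of vectors $z$.

Go through the nodes $v\in B$ in order, exposing the vector $\xi$ of edges from $v$ to $V\setminus B$. If at least $|F|/(2M)$ members of the current family satisfy
$$u_v\langle\xi,z\rangle\ge|\langle\xi,w\rangle|+s,\tag{2}$$
keep only those members. Otherwise, call $v$ *bad* and leave $F$ unchanged.

Here $M=\lceil(n/m)^{K_2}\rceil$ for a large absolute $K_2$. We choose $K$ so that $e^{K_1mL_m}(2M)^{2m}\le e^{KmL_m}$. Then $|F|\ge e^{\ell-KmL_m}\ge e^{n/50}$ throughout.

By Lemma 7(a) and (T1), each node is bad with conditional probability at most $M^{-c_2}$, for an absolute $c_2>0$. For large $K_2$, the probability that some $B$ has at least $m/8$ bad nodes is thus at most
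$$\binom n{2m}4^mM^{-c_2m/8}\le e^{-mL_m}.$$

Outside this event, take a set $B$ satisfying (1) and consider the resulting frames $(z+u,w)$ of $G$. By (1) and (2), a node has margin at least $(\gamma-2\Delta_m)s$ unless it is exceptional in $G-B$, is bad, or has $|(Au)_v|>\Delta_ms$. There are fewer than $m/4+m/8+m/8$ such nodes. This proves the claim.

Start from Lemma 6 with $m=\lfloor\eta n\rfloor$ and apply the claim until $m=0$. The parameters follow a deterministic sequence, and the total failure probability is $o(1)$. The total losses in $\gamma$, $a$ and $\ell$ are, respectively,
$$O\Big(\sqrt{\eta\ln(1/\eta)}+\frac{\ln^2n}s\Big),\qquad O(\eta n),\qquad O\big(\eta n\ln(1/\eta)\big),$$
with absolute implied constants. Recall that $\eta=2e^{-h^2/(32\delta)}$ and $\ln^2n=o(s)$. For a small enough constant $\delta$, we conclude that $G$ is $(h\sqrt\delta/16,\ \delta n/4,\ n/30,\ 0)$-good.

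For $w=0$, take $V_2=\emptyset$ in the proof of Lemma 6, keep the same $\tau$ and $\eta$, and drop the lower bound on $|\operatorname{supp}w|$ by requiring $w=0$ in every witness. The argument is otherwise unchanged. ∎

**Corollary 9.** *If $np(1-p)\ge\ln^5n$, then w.h.p. $G(n,p)$ has $2^{\Theta(n)}$ bisections in which every node has $\Omega(s)$ more neighbors on its own side than on the other. All of them are stable colorings in both MM and RMM.*

*Proof.* For even $n$, use Theorem 4 with $w=0$. For odd $n$, apply it to $n-1$ nodes, color the last node blue, and use Lemma 7(a) with $M=n$. The other margins drop by at most one. ∎

## 4 Stabilization Time and Periodicity in Random Graphs

**Theorem 10.** *Let $np(1-p)\ge\ln^5n$ and $k=\sqrt{n(1-p)/p}$. W.h.p. $G(n,p)$ has the following properties, with absolute implied constants.*

1. *The stabilization time of RMM is $2^{\Theta(k)}$.*
2. *The periodicity of RMM is $2^{\Theta(k)}$.*
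3. *The stabilization time of MM is $\Omega(k)$.*

*Proof.* The upper bounds follow from Theorem 3 and (T4), because $k\ge s\gg\ln n$. For the lower bounds we expose the graph gradually. We abandon the construction if any of the high-probability events below fails.

**The background.** Fix a small constant $\varepsilon>0$. Choose $R\subset V$ of size $\varepsilon k+O(1)=o(n)$ such that $U:=V\setminus R$ has even size. Theorem 4, applied to $G[U]$, gives a vector $w$ and a family $F$ of at least $e^{n/40}$ vectors $z$. All margins in $G[U]$ are at least $\gamma_0s/2$.

W.h.p. every node $v$ has $d_R(v)\le D:=2\varepsilon s$ neighbors in $R$. Take $\varepsilon<\gamma_0/4$. If $U$ starts in the coloring $z+w$, it then shows $z+w$ at all even times and $z-w$ at all odd times, whatever happens in $R$.

For $v\in R$, write $\alpha_v=(Az)_v$ and $\omega_v=(Aw)_v$. The neighbors of $v$ in $U$ contribute $\alpha_v+\omega_v$ to its update in odd rounds, and $\alpha_v-\omega_v$ in even rounds.

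Expose the edges between $R$ and $\operatorname{supp}w$. The $\omega_v$ are independent and centered, with variance between $\delta_0s^2/2$ and $s^2/4$. For small $\varepsilon$, the central limit theorem shows that w.h.p. each of the classes
$$R_1:=\{v\in R:2D<\omega_v\le s\},\qquad R_0:=\{v\in R:-s\le\omega_v<-2D\}$$
has at least $|R|/3$ nodes. By (T1), w.h.p. $|\omega_v|\le3s\sqrt{\ln n}$ for all $v\in R$.

**Prescribing thresholds.** We process the nodes of $R$ one at a time. To process $v$, we expose its remaining edges inside $R$, then its edges to $\operatorname{supp}z$, and shrink $F$ in one of two ways.

- *Silencing.* Keep the vectors with $\alpha_v\le-5s\sqrt{\ln n}$. Apply Lemma 7(a) with $M=n^{K_3}$ for a large constant $K_3$. Except with probability $n^{-2}$, at least a $1/(2M)$ fraction survives. A silenced node is white in every round.
- *Activating* a node $v\in R_i$ with an integer threshold $-1\le\theta_v\le2d_R(v)$. We ask for
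$$\alpha_v-(-1)^i\omega_v=d_R(v)-\theta_v.\tag{3}$$
This prescribes a value of $\alpha_v$ in $[-2s,2s]$. If at least $c_1|F|/s$ vectors satisfy (3), keep them and call $v$ *active*. Otherwise, silence $v$. By Lemma 7(b), each attempt succeeds with conditional probability at least $c_1$.

In total $F$ shrinks by a factor $e^{O(k\ln n)}=e^{o(n)}$, so Lemma 7 applies throughout. At the end we silence all unprocessed nodes and fix any surviving $z$.

Let $v\in R_i$ be active. In rounds $t\not\equiv i\pmod2$, the colors of its neighbors sum to at most $2D+1-2|\omega_v|<0$, so it becomes white. In rounds $t\equiv i\pmod 2$, equation (3) shows that the sum is exactly
$$2\cdot\#\{\text{blue neighbors of }v\text{ in }R\}-\theta_v.\tag{4}$$

**Leaves and a path.** Put $r=\lfloor|R|/12\rfloor$ and $m=\lfloor c_1r/2\rfloor=\Theta(k)$. We use one or both of the following stages.

*Stage A.* Try to activate $r$ nodes of $R_1$ with threshold 0. W.h.p. the set $L$ of successes has at least $m$ nodes.

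*Stage B.* Build a path $v_1,\dots,v_m$ of active nodes that alternates between the classes. For $v_1$, try nodes of $R_0$ until one succeeds. For $v_{j+1}$, try unprocessed neighbors of $v_j$ in the other class until one succeeds.

Stage B is completed w.h.p. Indeed, while at most $2r$ nodes have been processed, each class retains at least $|R|/6$ unprocessed nodes. The edges from a newly processed node to these nodes are fresh, and $p|R|\gg\ln^2n$. So w.h.p. each such node has at least $\ln^2n$ available neighbors in the other class. Also, w.h.p. no $\ln^2n$ consecutive attempts fail, and $r$ attempts suffice for $m$ successes.

The *lower neighbors* of an active node are its active neighbors in the other class that were processed earlier. Those processed later are its *upper neighbors*. The number $\ell(v)$ of lower neighbors is known when $\theta_v$ has to be chosen. An *ideal* is a set of active nodes that is closed under taking lower neighbors.

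Given an ideal $I_0$, start from $z+w$ on $U$, color $I_0\cap R_0$ blue, and color the rest of $R$ white. For $t\ge1$, let $I_t$ be the set of nodes of $R$ that are blue at time $t$ or $t-1$. Then $I_t$ arises from $I_{t-1}$ by updating the active nodes of $R_{t\bmod2}$ according to (4), counting their neighbors of the other class in $I_{t-1}$.

**Periodicity of RMM.** Use only Stage A, with $I_0=\emptyset$. At even times $R$ is white, and at odd times $L$ receives a uniformly random coloring. This gives an absorbing component of size $2^{|L|}+1$.

**Stabilization time of MM.** Use only Stage B, with $\theta_v=2\ell(v)-1$ and $I_0=\emptyset$. No ties ever occur. By induction, $I_t$ is an initial segment of the path, and a node enters it at its first update after all its lower neighbors have entered. So $v_j$ first becomes blue in round $j+1$, and stabilization takes $\Omega(m)$ rounds.

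**Stabilization time of RMM.** Use Stage A and then Stage B. Take $\theta_v=2\ell(v)$ for $v\ne v_m$, and $\theta_{v_m}=2\ell(v_m)-1$.

Suppose the current set $I$ is an ideal. By (4), the update of a node $v\ne v_m$ has three cases.

- If a lower neighbor is missing from $I$, then $v$ stays outside $I$.
- If an upper neighbor is in $I$, then $v$ stays in $I$.
- Otherwise, a fair coin decides.

The node $v_m$ is in $I$ after its update exactly when all its lower neighbors are. Hence $I_t$ remains an ideal, and once $v_m$ enters, it never leaves. Let $T$ be the time at which it enters.

Let $v_m\in R_i$. Every coloring seen at a time $t<T$ with $t\equiv i\pmod 2$ is transient. Indeed, breaking all later ties toward blue eventually puts $v_m$ in $I$, after which $v_m$ is blue at all times of parity $i$. The earlier coloring, in which $v_m$ is white, could only recur at such a time, because $w\ne0$. So stabilization takes at least $T-2$ rounds.

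It remains to bound $T$ from below. Until time $T$, the process agrees with the chain in which $v_m$ is held white. Each round of that chain resamples one class uniformly, subject to the result being an ideal. It therefore preserves the uniform distribution on the ideals avoiding $v_m$. Draw $I_0$ from this distribution.

Let $L'$ be the set of nodes of $L$ adjacent to $\{v_1,\dots,v_{m-1}\}\cap R_0$. W.h.p. any two disjoint subsets of $R$ of size at least $m/3$ are joined by an edge, since $4^{|R|}e^{-pm^2/9}=o(1)$. Thus $|L\setminus L'|<m/3$ and $|L'|\ge2m/3$.

An ideal containing $v_{m-1}$ contains $v_1,\dots,v_{m-1}$ and $L'$. At most $2^{|L|-|L'|}$ such ideals avoid $v_m$. On the other hand, all $2^{|L|}$ subsets of $L$ are ideals. So at any given time the stationary chain contains $v_{m-1}$ with probability at most $2^{-2m/3}$.

Since $v_m$ cannot enter without $v_{m-1}$, we get $\mathbb P[T\le t]\le t\,2^{-2m/3}$. Hence some deterministic choice of $I_0$ has $\mathbb ET=\Omega(2^{2m/3})=2^{\Omega(k)}$. ∎

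## 5 Conclusion

For $np(1-p)\ge\ln^5n$, we determined the worst-case stabilization time and periodicity of RMM on $G(n,p)$ up to a constant factor in the exponent. The matching upper bound uses only the spectrum, so it holds for all expanders.

Our lower bounds do not cover bounded average degree or random regular graphs. The true order for MM also remains open. Finally, our slow colorings come from a second moment argument. The hardness results for gapped states in [14] make it natural to ask whether any efficient algorithm can find such colorings.

## A Appendix

### A.1 Proof of Lemma 5

Put
$$\mu:=\sqrt{2/\pi},\qquad\varphi(r):=\frac{r^2}4-\frac{hr}2-\frac{h^2}4,\qquad\rho:=\mathbb P[|\mathcal N(0,1)|\le\tau]\ge\tau/2.$$
Let $\mathcal A_z$ be the event that the numbers $z_v(Jz)_v-h$ are all nonnegative and have average within $N^{-1/3}$ of $\mu$. Let $X$ count the balanced $z$ that satisfy $\mathcal A_z$ and the constraints $|\langle g_j,z\rangle|\le\tau$. We show that
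$$\mathbb EX\ge e^{0.14N},\qquad\mathbb EX^2\le e^{o(N)}(\mathbb EX)^2.$$
The lemma then follows from Paley–Zygmund.

**A change of measure.** Let $S$ be a set of $\beta N$ indices. The vector $a_v=z_v\sum_{v'\in S}J_{vv'}z_{v'}$, $v\in S$, has covariance $\beta(I+P)$, where $P$ is the projection onto $\mathbf1$. We have $(I+P)^{-1}=I-P/2$ and $\det(I+P)=2$. So the density of $a-h\mathbf1$ relative to independent $\mathcal N(0,\beta)$ variables is
$$2^{-1/2}e^{N\varphi(r)},\tag{5}$$
where $r$ is the average of the coordinates of $a-h\mathbf 1$.

**First moment.** A standard Gaussian conditioned to be positive has mean $\mu$. So (5) with $\beta=1$ gives $\mathbb P[\mathcal A_z]=2^{-N}e^{N\varphi(\mu)+o(N)}$, and
$$\mathbb EX=\rho^me^{N\varphi(\mu)+o(N)}.$$
Here $\varphi(\mu)>0.15$ and $\rho^m\ge e^{-hN}$, which gives the first bound.

**Reduction of the second moment.** For balanced $z,z'$, let $S_1$ and $S_2$ be the sets where they agree and disagree, of sizes $\beta_1N$ and $\beta_2N$. All conditions are invariant under $z'\mapsto-z'$, so we may assume $q:=\beta_1-\beta_2\ge0$.

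For a given $z$, at most $e^{0.06N}$ vectors $z'$ have $\beta_2<1/100$. These pairs contribute $O((\mathbb EX)^2)$. From now on $q\le0.98$, and all error terms are uniform in $q$.

The indicator of $[-\tau,\tau]$ is an even function, so its Hermite expansion has no linear term. Hence $g_j$ satisfies its constraint for both $z$ and $z'$ with probability at most $\rho^2+q^2\rho$. Together, the vectors $g_j$ contribute a factor of at most
$$\rho^{2m}e^{2hq^2N}.\tag{6}$$

Write $z_v(Jz)_v=a_v+b_v$, where $a_v$ collects the terms from the set $S_i$ containing $v$. Then $z'_v(Jz')_v=a_v-b_v$. The vectors $a|_{S_1}$, $a|_{S_2}$ and $b$ are independent.

The $b_v$ are the row and column sums of an $S_1\times S_2$ matrix of independent $\mathcal N(0,1/N)$ entries. Its centered row sums, its centered column sums and its total $Q$ are independent. Replace $Q$ in the column sums by an independent copy $Q'$. The resulting variables $\tilde b_v$ are all independent, with variance $1-\beta_i$ on $S_i$.

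The event $\mathcal A_z\cap\mathcal A_{z'}$ implies $|Q|\le N^{2/3}$, and $|Q'|\le N^{2/3}$ holds with probability at least $1/2$. So, for some $h'=h-O(N^{-1/3})$, the probability of $\mathcal A_z\cap\mathcal A_{z'}$ is at most twice the probability that
$$a_v-h'\ge|\tilde b_v|\ \text{ for all }v,\qquad\beta_1r_1+\beta_2r_2=\mu+O(N^{-1/3}).$$
Here $r_i\ge0$ is the average of $a_v-h'$ over $S_i$.

Define $t_i\in(0,1)$ by $\beta_i=\sin^2(\pi t_i/2)$, so that $t_1+t_2=1$. Let $a\sim\mathcal N(0,\beta_i)$ and $b\sim\mathcal N(0,1-\beta_i)$ be independent scalars. Polar coordinates give
$$\mathbb P[a\ge|b|]=t_i/2,\qquad\mathbb E[a\mid a\ge|b|]=\mu\beta_i/t_i.$$
By (T5), every exponential tilt of this conditional law of $a$ has variance at most $\beta_i$. The average of $\beta_iN$ independent copies therefore deviates from its mean by at least $\epsilon$ with probability at most $2e^{-N\epsilon^2/2}$.

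Apply (5) on both sets, and cover the bounded range of $(r_1,r_2)$ by polynomially many cells of side $o(1)$. By Pinsker's inequality,
$$\binom N{\beta_1N}t_1^{\beta_1N}t_2^{\beta_2N}\le e^{-2N(\beta_1-t_1)^2}.$$
Combining this with (6), the pairs with a given $q$ contribute at most
$$(\mathbb EX)^2\exp\Big(N\big[\Phi+2hq^2-2(\beta_1-t_1)^2\big]+o(N)\Big),\tag{7}$$
where
$$\Phi:=\max_{\beta_1r_1+\beta_2r_2=\mu}\ \sum_{i=1}^2\Big[\varphi(r_i)-\varphi(\mu)-\tfrac12(r_i-\mu\beta_i/t_i)^2\Big].$$

**The final inequality.** Let $u:=t_1-t_2$, so that $q=\sin(\pi u/2)$. We have
$$q\ge q_0:=u(3-u^2)/2\ge u.\tag{8}$$
Indeed, this cubic is the Hermite interpolant of $\sin(\pi u/2)$ at the nodes $-1,-1,0,1,1$. The remainder is $u(1-u^2)^2/120$ times a value of the fifth derivative, which is nonnegative on $[-1,1]$.

Write
$$r_i=\mu(1+e_i),\qquad f_i=\beta_i/t_i-1,\qquad d_i=\tfrac12-\beta_i,\qquad\kappa=h/\mu.$$
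Then $|d_i|=q/2$, and $|f_i|\le q$ by (8). The constraint $\sum_i\beta_ie_i=0$ gives $\sum_ie_i/2=\sum_id_ie_i$. Making this substitution and then maximizing over unconstrained $e_i$, we obtain
$$\begin{aligned}
\frac{\Phi}{\mu^2}&\le\sum_i\max_{e_i}\Big[(1-\kappa)d_ie_i+\frac{e_i^2}4-\frac{(e_i-f_i)^2}2\Big]\\
&=\sum_i\Big[(f_i+(1-\kappa)d_i)^2-\frac{f_i^2}2\Big]\\
&\le2\kappa q^2+\sum_i\Big[\frac{(f_i+2d_i)^2}2-d_i^2\Big]\\
&=2\kappa q^2+\frac12\big(u^2B(q)-q^2\big),
\end{aligned}$$
where
$$B(q):=\Big(\frac{1+q}{1+u}\Big)^2+\Big(\frac{1-q}{1-u}\Big)^2.$$

We claim that $u^2B(q)\le q^2$. This is trivial for $u=0$. For fixed $u>0$, the ratio $B(q)/q^2$ decreases in $q\in(0,1]$, so by (8) it suffices to check $q=q_0$. There,
$$\frac{q_0^2}{u^2}-B(q_0)=\frac{(3-u^2)^2}4-\frac{4-3u^2+u^4}2=\frac{1-u^4}4\ge0.$$
Consequently $\Phi\le2\kappa\mu^2q^2\le2hq^2$.

Finally, $2q/\pi\le u\le q\le0.98$, so (8) gives $q-u\ge u(1-u^2)/2\ge q/100$. Therefore
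$$2(\beta_1-t_1)^2=\frac{(q-u)^2}2\ge\frac{q^2}{20000}\ge4hq^2.$$
The bracket in (7) is thus nonpositive. Summing over the at most $N+1$ values of $q$ completes the proof. ∎
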